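# A Cube-Root Law for Deep Sigmoidal Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

One deep sigmoidal flow (DSF) layer is a universal density approximator (Huang et al., 2018). We determine how fast it converges on every compactly supported, piecewise analytic density on the line. With $n$ sigmoid units and a logistic base distribution, the best error is $\exp(-\Theta(n^{1/3}))$. With a standard normal base it is $\exp(-\Theta(n^{1/3}))$ if the density has a zero or a gap between the ends of its support, and $\exp(-\Theta(n^{2/5}))$ otherwise. These rates hold in Kolmogorov distance, total variation and forward KL divergence, with no bound on the slopes or biases. Both are slower than the root-exponential rate of rational approximation. For the logistic base we show that positive weights are responsible: signed weights reach $\exp(-\Omega(\sqrt n))$ in total variation while keeping the layer invertible.

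## 1. Introduction

A **neural autoregressive flow** transforms each variable by a small monotonic network. The basic example is the **deep sigmoidal flow (DSF)** of Huang et al. (2018), which applies a logit to a convex combination of sigmoids. Positive weights make the layer invertible, and several sigmoids let it produce several modes. The same transformer appears in Flow++ (Ho et al., 2019).

The universality proof for DSF smooths a staircase, and spends $O(1/\epsilon)$ units to approximate a distribution function within $\epsilon$. Simple targets should cost far less. Take a uniform density, or two uniform modes with a gap between them. The distribution function is analytic apart from a few corners, so rational functions approximate it with degree $O(\log^2(1/\epsilon))$ (Newman, 1964). Sigmoids can be placed at any location and scale, so one might expect the same of DSF.

We show that DSF needs more, and we find the exact order.

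### 1.1 Contributions of this work

Let $L=\log(1/\epsilon)$. For a compactly supported, piecewise analytic target on the line, one DSF layer needs the following number of units to reach error $\epsilon$.

| Base distribution | Target has an interior zero or gap | Target has neither |
|---|---|---|
| Logistic | $\Theta(L^3)$ | $\Theta(L^3)$ |
| Standard normal | $\Theta(L^3)$ | $\Theta(L^{5/2})$ |

The lower bounds must exclude cancellation among units of widely different scales. Our main tool does this by a three-disc inequality in the complex plane.

We also show, for the logistic base and total variation, that two changes of architecture beat the bound. Signed weights reduce the cost to $O(L^2)$ for every such target. A dense two-layer transformer fits the uniform density with $O(L)$ units.

## 2. Background

Write $\sigma(x)=1/(1+e^{-x})$, and let $\Phi$ be the standard normal distribution function. A DSF layer with $n$ units is

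$$
y=\sigma^{-1}(S(x)),\qquad S(x)=\sum_{j=1}^n w_j\,\sigma\Big(\frac{x-\mu_j}{s_j}\Big),\qquad w_j,s_j>0,\quad \sum_j w_j=1. \tag{1}
$$

We call $w_j$, $\mu_j$ and $s_j$ the **weight**, **center** and **scale** of unit $j$.

In density estimation, $x$ is the data and $y$ follows a **base** distribution function $\Psi$. The model has distribution function $\hat P=\Psi\circ\sigma^{-1}\circ S$ and density $\hat p$. We consider two bases.

1. The logistic base $\Psi=\sigma$ gives $\hat P=S$, a location-scale mixture of logistics. This is the setting of Proposition 3 of Huang et al., where $S(x)$ is matched to uniform noise.
2. The normal base $\Psi=\Phi$ is the usual choice in practice, and is covered by their Theorem 1.

Let the target have density $p$ and distribution function $P$, and let $[a,b]$ be the smallest interval carrying it. We call $p$ **piecewise analytic** if $[a,b]$ is bounded and splits into finitely many intervals, inside each of which $p$ agrees with a function analytic on a neighborhood of the closed interval. An **interior zero** is a point of $(a,b)$ at which a one-sided limit of $p$ vanishes. In particular, a gap between modes consists of interior zeros.

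The error may be any one of

$$
\sup_x|P-\hat P|,\qquad \mathrm{TV}=\int(p-\hat p)_+,\qquad \mathrm{KL}(p\,\|\,\hat p).
$$

Let $n(\epsilon)$ be the least number of units that attains error at most $\epsilon$. Asymptotic statements refer to $\epsilon\to0$. The positive constants $c,C$ may depend on $p$ and may change from line to line.

## 3. Positive Sums in the Complex Plane

A **positive sum** is a function
$$F(z)=c_0+\sum_j w_j\,\sigma\big((z-\mu_j)/s_j\big)$$
with finitely many terms, real $c_0$ and $\mu_j$, and $w_j,s_j>0$. The weights need not sum to one.

Unit $j$ has simple poles at $\mu_j+(2k+1)\pi i s_j$ for $k\in\mathbb Z$. Each has residue $w_js_j>0$, so residues never cancel in a contour integral. We call the pole $\mu_j+\pi i s_j$ the **tip** of the unit.

For real $x$, let $B(x,r)$ be the open complex disc, and let $\langle u\rangle_{x,r}$ be the area mean of $|u|$ over it. A unit is holomorphic on $B(x,r)$ exactly when its tip lies outside.

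**Proposition 1** (Hiding a narrow unit takes many others). *There is an absolute constant $\delta_0\in(0,1)$ such that the following holds for all sufficiently large $\ell$. Let $F$ be a positive sum and let $Q$ be holomorphic on $B(x_0,R)$. Suppose that*

- *$|F-Q|\le e^{-\ell}$ on $(x_0-R,x_0+R)$, and $\langle F-Q\rangle_{x_0,R}\le1$;*
- *the units with tip in $B(x_0,\delta_0R)$ have total weight at least $e^{-\delta_0\ell}$.*

*Then at least $\delta_0\ell$ units have their tip in $B(x_0,R)$.*

Counting poles is not enough to prove this, because one unit of scale $s\ll R$ can have about $R/s$ poles in the disc. Appendix A instead descends through the scales and charges each unit only near its own scale.

## 4. One DSF Layer Obeys a Cube-Root Law

The number of units is a product of three factors.

1. Near a zero or an end of the support, about $L$ octaves of distance $D$ must be resolved.
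2. Positive tails cannot cancel. The units that serve distance $D$ must therefore have scale $O(D/K)$, where $e^{-K}$ is the tolerated leakage. This cuts each octave into about $K$ windows.
3. By Proposition 1, a fixed fraction of these windows need about $L$ units each.

In general $K\asymp L$. At an end of the support, a normal base turns a leak of $e^{-K}$ in $S$ into a probability of roughly $e^{-K^2/2}$, so $K\asymp\sqrt L$ suffices there. The proofs are in Appendices B–E.

**Proposition 2** (Lower bound). *Let $p$ be piecewise analytic, and suppose that a layer (1) has $\sup|P-\hat P|\le\epsilon$, with $\epsilon$ small.*

*(a) If $p$ has an interior zero, then $n\ge cL^3$ for either base.*

*(b) For the logistic base, $n\ge cL^3$.*

*(c) For the normal base, $n\ge cL^{5/2}$.*

*Part (a) still holds if the layer is followed by an arbitrary map $y\mapsto\alpha y+\beta$ with $\alpha>0$, provided $\Psi^{-1}\circ P$ is not affine on any interval where $p>0$. Every piecewise polynomial density meets this proviso.*

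**Proposition 3** (Matching construction). *Let $p$ be piecewise analytic. For either base, $O(L^3)$ units suffice to make all three errors at most $\epsilon$. If the base is normal and $p$ has no interior zero, $O(L^{5/2})$ units suffice.*

**Theorem 1** (Exact order of convergence). *Let $p$ be piecewise analytic. For each of the three errors,*

$$
n(\epsilon)\asymp
\begin{cases}
\log^{5/2}(1/\epsilon)&\text{if the base is normal and $p$ has no interior zero,}\\
\log^{3}(1/\epsilon)&\text{otherwise.}
\end{cases}
$$

*Equivalently, the best error with $n$ units is $\exp(-\Theta(n^{2/5}))$ in the first case and $\exp(-\Theta(n^{1/3}))$ in the second.*

The theorem follows from Propositions 2 and 3, since $\sup|P-\hat P|\le\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

The lower bounds in TV and KL extend to one autoregressive DSF layer in any dimension, with independent base coordinates and arbitrary conditioners. Indeed, the first variable is transformed by (1), and marginalizing cannot increase either error. It is enough that the first marginal of the target is piecewise analytic, as it is for the uniform distribution on a polytope.

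### 4.1 Alternative architectures

The next two results, proved in Appendix F, show which restrictions cause the cubic cost.

**Proposition 4** (Signed weights save a logarithm). *Let $p$ be piecewise analytic and let the base be logistic. If the weights in (1) may have either sign, then $O(L^2)$ units give $\mathrm{TV}\le\epsilon$, with $\sum_jw_j=1$ and $S'>0$ everywhere.*

The **deep dense sigmoidal flow (DDSF)** of Huang et al. composes vector-valued layers $h\mapsto\sigma^{-1}(W\sigma(Ah+b))$. Here $A$ and $W$ have positive entries, and each row of $W$ sums to one.

**Proposition 5** (A dense transformer saves two logarithms). *For the uniform density on $[0,1]$ and the logistic base, a two-layer DDSF with $O(L)$ units gives $\mathrm{TV}\le\epsilon$.*

## 5. Related work

Huang et al. (2018) proved that DSF is universal for distributions. Meng et al. (2020) use the universality of logistic mixtures in their analysis of **Gaussianization flows**, and Teshima et al. (2020) show that stacks of DSF and linear layers approximate diffeomorphisms. Kong and Chaudhuri (2020) and Koehler et al. (2021) prove depth lower bounds for other flows. Mikulincer and Reichman (2022) show that positive weights can be costly for threshold networks in high dimension. Our separation occurs with a single input.

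The closest sharp result we know is that of Ma, Wu and Yang (2024). They determine the number of components needed to approximate **Gaussian location mixtures**, using trigonometric moment matrices. Their components share one fixed scale, whereas every unit in (1) chooses its own. We know of no earlier matching bounds for piecewise analytic targets in this setting. Our construction borrows local moment matching from Ghosal and van der Vaart (2001). The idea of correcting a mixing density while keeping it positive appears in Kruijer et al. (2010).

In **rational approximation**, the root-exponential rate at a corner is due to Newman (1964), with sharp asymptotics by Stahl (1993). Huybrechs and Trefethen (2024) interpret such approximations as sums of sigmoids in a logarithmic variable. Our geometric meshes come from this tradition. The lower bound uses the classical two-constants theorem and Cartan's minimum-modulus argument, iterated in the manner of quantitative unique continuation. The additional ingredient is the use of positive residues to pass from one scale to the next.

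## 6. Conclusion

On piecewise analytic targets, one DSF layer converges at an exactly identifiable order, and a single interior zero forces the cube-root rate. The rate depends on the sign constraint and on the tails of the base, neither of which is visible in a universality theorem. We have not determined the leading constants, and our lower bounds do not cover stacks of layers.

## A. Lemmas: Propagation of Smallness

All constants in this appendix are absolute.

**Lemma 1** (Disc means and weights). *Let $F$ be a positive sum and let $x$ be real.*

*(a) We have $\langle F-F(x)\rangle_{x,r}\le C\,(F(x+r)-F(x-r))$. In particular, a sum of units of total weight $W$ has mean at most $CW$ on every disc with real center.*

*(b) If $Q$ is holomorphic on $B(x,2r)$, the units with tip in $B(x,r)$ have total weight at most $C\langle F-Q\rangle_{x,2r}$.*

*Proof.* (a) By linearity and rescaling, take $F=\sigma$. Let $\theta(z)$ be the smaller of $1$ and the distance from $z$ to the poles of $\sigma$. Since $|\cosh\frac{u+it}2|^2=\sinh^2\frac u2+\cos^2\frac t2$,

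$$
|\sigma(u+it)-\sigma(u)|=\frac{|\sin(t/2)|}{2\cosh\frac u2\,|\cosh\frac{u+it}2|}\le \frac{C\sigma'(u)\min(1,|t|)}{\theta(u+it)}.
$$

The integral of the right side over the square $|u-x|,|t|\le r$ is at most $Cr^2\int_{x-r}^{x+r}\sigma'$. For $r\le1$ this holds because $\theta=1$ there. For $r>1$, tile by squares of side between $1$ and $2$. On each of them $\sigma'$ varies by a bounded factor and $1/\theta$ has bounded integral. Finally, $|\sigma(u)-\sigma(x)|\le\int_{x-r}^{x+r}\sigma'$.

(b) A unit with tip in $B(x,r)$ has at least $r/(4\pi s_j)$ poles in $B(x,3r/2)$, and their residues sum to at least $w_jr/(4\pi)$. All other residues are positive. If $W$ is the weight in question, the residue theorem gives
$$\oint_{|z-x|=\rho}|F-Q|\,|dz|\ge Wr/2$$
for almost every $\rho\in(3r/2,2r)$. Integrate over $\rho$. ∎

**Lemma 2** (Three discs). *Let $G=F-Q$, where $F$ is a positive sum and $Q$ is holomorphic on $B(x,64r)$. Suppose $|G|\le\eta$ on the real diameter. Split the units with tip in $B(x,16r)$ into a first group of total weight $W$ and a second group of $k$ units, each of scale at least $r/1000$. Then*

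$$
\eta+\langle G\rangle_{x,r}\le C^{k+1}(\eta+W)^{2/3}M^{1/3},\qquad M=\eta+\langle G\rangle_{x,64r}.
$$

*Proof.* Take $x=0$ and $r=1$. By Lemma 1(b), $W\le CM$. Let $u$ be $G$ minus the units of the first group. Then $|u|\le\eta+W$ on the diameter, and $\langle u\rangle_{0,16}\le CM$ by Lemma 1(a).

In $B(0,16)$, the function $u$ has at most $Ck$ poles $\xi$, all simple and with positive residues. Put $\Pi(z)=\prod_\xi\frac{z-\xi}{32}$, so that $|\Pi|\le1$ on this disc. The product $u\Pi$ is holomorphic there, and the mean value inequality bounds it by $CM$ on $B(0,12)$.

Apply the two-constants theorem in each half of $B(0,12)$. At points with $|z|\le3$, the semicircle has harmonic measure at most $\frac4\pi\arctan\frac14<\frac13$. Hence
$$|u\Pi|\le C(\eta+W)^{2/3}M^{1/3}\qquad(|z|\le3).$$

We have $\int_2^3\log|\rho-|\xi||\,d\rho\ge-2$ for every $\xi$. So there is $\rho\in[2,3]$ with $|\Pi|\ge C^{-k}$ on $|z|=\rho$. On that circle,
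$$|u|\le Y:=C^{k+1}(\eta+W)^{2/3}M^{1/3}.$$
The residues inside the circle are positive and sum to at most $3Y$. Cauchy's formula

$$
u(z)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{u(\zeta)}{\zeta-z}\,d\zeta+\sum_{|\xi|<\rho}\frac{\operatorname{Res}_\xi u}{z-\xi}
$$

now gives $\langle u\rangle_{0,1}\le CY$. Restoring the first group and adding $\eta$ costs $C(\eta+W)\le CY$. ∎

*Proof (Proposition 1).* Take $x_0=0$ and $R=1$. Write $G=F-Q$, $\eta=e^{-\ell}$ and $\delta=\delta_0$. No constant below depends on $\delta$, which is chosen small at the end. Let $k$ be the number of tips in $B(0,1)$, and suppose that $k<\delta\ell$. All counts and sums below are over these $k$ units.

*Step 1: one number per scale.* The units with tip in $B(0,1/2)$ have total weight at most $C$. Removing them from $G$ leaves a holomorphic function of bounded mean on $B(0,1/2)$, which is therefore bounded on $B(0,3/8)$. By Lemma 1(a),

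$$
\langle G\rangle_{x,r}\le C\qquad(|x|\le\tfrac14,\ r\le\tfrac18). \tag{2}
$$

For $i\ge-1$ define

$$
r_i=2\delta\cdot64^{-i},\qquad a_i=\sup_{|x|\le1/8}e^{-8\ell|x|}\big(\eta+\langle G\rangle_{x,r_i}\big).
$$

Then $a_{-1}\le C$ and $\eta\le a_i\le64^2a_{i-1}$. Lemma 1(b) gives $a_0\ge ce^{-\delta\ell}$. Moreover,

$$
\eta+\langle G\rangle_{x,r_i}\le Ce^{8\ell|x|}a_i\qquad(|x|\le\tfrac14). \tag{3}
$$

For $|x|\le1/8$ this is the definition. For larger $|x|$ it follows from (2) and $a_i\ge\eta$.

*Step 2: the numbers $a_i$ decay slowly.* Fix $i\ge0$ and $|x|\le1/8$. Let $k_i$ count the units with $r_i/1000\le s_j\le16r_i$, so that $\sum_ik_i\le3k$.

Apply Lemma 2 with $r=r_i$, putting the units of scale below $r_i/1000$ in the first group. Their tips are covered by a bounded number of discs $B(x',r_{i+1}/2)$ with $|x'-x|\le16r_i$. Lemma 1(b) and (3) give $\eta+W\le Ce^{8\ell(|x|+16r_i)}a_{i+1}$. Therefore

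$$
a_i\le C^{k_i+1}e^{C\ell r_i}\,a_{i+1}^{2/3}\,a_{i-1}^{1/3}.
$$

In terms of $\Delta_i=\log(64^2a_{i-1}/a_i)\ge0$, we have

$$
\Delta_{i+1}\le\tfrac12\Delta_i+C(k_i+1+\ell r_i),\qquad \Delta_0\le\delta\ell+C.
$$

Let $I=\lceil\sqrt\delta\,\ell\rceil$. Summing gives $\sum_{i=0}^I\Delta_i\le C_1I$, with $C_1$ absolute. For small $\delta$ and large $\ell$, it follows that

$$
a_i\ge a_0e^{-C_1I}\ge e^{-\ell/2}\qquad(0\le i\le I). \tag{4}
$$

*Step 3: some scale is nearly empty.* Let $\Sigma_i=\sum_{j:\,s_j\le16r_i}s_j/r_i$. Summing a geometric series for each unit gives $\sum_i\Sigma_i\le17k\le17\sqrt\delta\,I$. By Markov's inequality, some $i\in\{1,\dots,I\}$ has both
$$\Delta_i\le3C_1\quad\text{and}\quad\Sigma_i\le51\sqrt\delta.$$

Fix this $i$ and any $|x|\le1/8$. Put $r=r_i$ and $M=\eta+\langle G\rangle_{x,64r}$. Let $F_1$ be the sum of the units with tip in $B(x,32r)$. By Lemma 1, $G-F_1$ is holomorphic with mean at most $CM$ on that disc. Its derivative is thus at most $CM/r$ on $B(x,24r)$. Every unit with tip in $B(x,16r)$ therefore satisfies

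$$
(\sigma(1)-\tfrac12)\,w_j\le F_1(\mu_j+s_j)-F_1(\mu_j)\le2\eta+CMs_j/r.
$$

These units have total weight at most $C(k\eta+\sqrt\delta M)$. Apply Lemma 2 with all of them in the first group, and take the weighted supremum over $x$:

$$
a_i\le C\big((k+1)\eta+\sqrt\delta\,a_{i-1}\big)^{2/3}a_{i-1}^{1/3}.
$$

Since $\Delta_i\le3C_1$, this implies $c\le(k+1)\eta/a_{i-1}+\sqrt\delta$. For small $\delta$ we obtain $a_{i-1}\le C\ell e^{-\ell}$, which contradicts (4). ∎

## B. Regularity of the Target

Put $T=\Psi^{-1}\circ P$ and $g=(\sigma\circ T)'$ on $(a,b)$, with $g=0$ elsewhere. Then $g$ is the probability density that $S'$ has to approximate. For the logistic base, $g=p$.

Let $E$ consist of the ends of the analytic pieces and the zeros of those pieces that do not vanish identically. This set is finite. Write $d(x)=\operatorname{dist}(x,E)$ and $U=\{x\notin E:p(x)>0\}$.

**Lemma 3** (Regularity at every scale).

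*(a) Suppose the base is normal, $a=0$, and $P(x)\sim c\,x^\gamma$ as $x\downarrow0$. Then $T(x)\sim-\sqrt{2\gamma\log(1/x)}$. Uniformly for $v$ in a fixed complex disc about $1$, the holomorphic continuation of $g$ satisfies*

$$
g(xv)=(1+o(1))\,\frac{\gamma\,e^{T(x)}}{|T(x)|\,xv}\qquad(x\downarrow0).
$$

*The symmetric statement holds at $b$.*

*(b) For either base there is $\rho>0$ such that, for all $x\in U$, $g$ continues holomorphically to $B(x,\rho d(x))$ and satisfies $|g(z)-g(x)|\le g(x)/2$ there.*

*Proof.* (a) Mills' ratio gives the asymptotics of $T$. It also shows that, as $t\to-\infty$,
$$\Phi(t+\zeta/|t|)/\Phi(t)\to e^\zeta$$
locally uniformly in $\zeta\in\mathbb C$. To see this, differentiate in $\zeta$ and note that both sides equal $1$ at $\zeta=0$. By Rouché's theorem, the inverse functions exist on a fixed disc about $1$ and converge to the logarithm.

Since $P(xv)/P(x)\to v^\gamma$, we get $|T(x)|\,(T(xv)-T(x))\to\gamma\log v$ uniformly near $v=1$. Differentiate in $v$ and use $g=\sigma'(T)T'$.

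(b) For the normal base, part (a) handles $x$ near $a$ or $b$. At every other end $e$ of a component of $U$, and at all ends for the logistic base, $g$ is a power of $z-e$ times a nonvanishing analytic function. Compactness handles the remaining $x$. ∎

## C. Proof of the Lower Bound

**Lemma 4** (The cost of one octave). *Given $C_0,\rho>0$, there are $\delta,c>0$ such that the following holds for large $L$, all $K\in[\sqrt L,L]$ and all $D>0$. Let $F$ be a positive sum. Let $Q$ be real on $J=[D/4,4D]$ and holomorphic within distance $\rho D$ of $J$. Suppose that, for some $m\in[e^{-\delta K},1]$:*

1. *$Q'\ge m/D$ on $J$, and $|Q'|\le C_0m/D$ on the complex neighborhood;*
2. *$|F-Q|\le e^{-L/2}$ on $J$;*
3. *the units with $s_j\ge12D/K$ together increase by at most $e^{-K/5}$ over $[D,2D]$.*

*Then at least $cKL$ units have their center in $J$.*

*Proof.* Rescale to $D=1$ and take $\delta=\delta_0/10$. Then $e^{-L/2}=o(m/K)$ and $e^{-K/5}=o(m)$. So $F$ increases by at least $(1-o(1))m$ over $[1,2]$, and by at most $Cm$ over $J$.

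Call a unit narrow if $s_j<12/K$. Recall that $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$. Suppose a narrow unit is centered outside $[1/2,3]$. Shifting $[1,2]$ by $1/2$ towards its center shows that its increase over $[1,2]$ is at most $4e^{-K/24}$ times its increase over $J$. Together with hypothesis 3, this shows that the narrow units centered in $[1/2,3]$ have total weight at least $m/2$.

Cut $[1/2,3]$ into $\lceil3K\rceil$ equal cells. The narrow units centered in one cell gain a fixed fraction of their weight within distance $12/K$ of it. By hypotheses 1 and 2, their weight is at most $Cm/K$. Consequently, at least $cK$ cells carry narrow weight at least $m/(16K)$.

Let $x_0$ be the midpoint of such a cell, and set $R=40/(\delta_0K)$ and $\ell=L/2$. The narrow units of the cell have tips in $B(x_0,\delta_0R)$, and their weight exceeds $e^{-\delta_0\ell}$. Lemma 1(a) gives
$$\langle F-Q\rangle_{x_0,R}\le C(mR+e^{-L/2})\le1.$$
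By Proposition 1, the disc $B(x_0,R)$ contains at least $\delta_0L/2$ tips. These $cK$ discs have bounded overlap, and their real diameters lie in $J$. ∎

*Proof (Proposition 2).* In each case we verify Lemma 4 for all $D\in[e^{-c'L},L^{-15}]$, where $c'>0$ is a small constant. This range provides $\Omega(L)$ disjoint intervals $[D/4,4D]$, and so $n\ge cKL^2$. We may assume $n\le L^3$. The model class is invariant under translation and reflection of $x$.

**(a)** Write the output as $Y(x)=\alpha\,\sigma^{-1}(S(x))+\beta$, where $(\alpha,\beta)=(1,0)$ for the plain layer. On compact subsets of $(a,b)$ we have $|Y-T|\le C\epsilon$.

We first show that $\alpha\ge L^{-13}$ under the proviso. The function $\log S$ is within $\log 2n$ of
$$\max_j\big[\log w_j+\min(0,(x-\mu_j)/s_j)\big],$$
and a similar formula holds for $\log(1-S)$. Thus $Y$ is within $2\alpha\log2n$ of a piecewise affine function with $O(n^2)$ pieces. Fix a compact interval on which $T''\ne0$. One piece covers a subinterval of it of length at least $cn^{-2}$. A second difference there gives $cn^{-4}\le\epsilon+\alpha\log2n$, which proves the claim.

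If $p$ has a gap, move the right end of a maximal gap to $0$. Otherwise move an interior zero to $0$, reflecting if necessary so that $p(0+)=0$. In both cases $0<P(0)<1$. To the right of $0$, the function $T$ is analytic with $T'(z)\sim cz^{\gamma-1}$ for an integer $\gamma\ge1$. Moreover, either $\gamma\ge2$ or $T$ is constant just to the left of $0$.

Set $y_0=(T(0)-\beta)/\alpha$ and

$$
N(y)=\frac{\alpha\,\sigma((y-\beta)/\alpha)}{\sigma'(y_0)},\qquad F=N\circ Y=\frac{\alpha S}{\sigma'(y_0)},\qquad Q=N\circ T.
$$

Then $F$ is a positive sum with the same centers and scales as $S$. Uniformly in real $y_0$, we have $\sigma'(y_0+\zeta)/\sigma'(y_0)=1+O(|\zeta|)$ for small complex $\zeta$. Since $\alpha\ge L^{-13}$, this gives $N'=1+o(1)$ within distance $CL^{-14}$ of $T(0)$. Hence $|F-Q|\le C\epsilon$ on $[-L^{-14},L^{-14}]$. Hypotheses 1 and 2 now hold with $K=L$ and $m\asymp D^\gamma$.

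On one of $[0,\sqrt\epsilon]$ and $[-\sqrt\epsilon,0]$, the function $Q$ increases by at most $C\epsilon$. So $F'(x_*)\le C\sqrt\epsilon$ at some point with $|x_*|\le\sqrt\epsilon\le D$. The logarithm of the derivative of unit $j$ is $1/s_j$-Lipschitz. The units with $s_j\ge12D/L$ therefore have total derivative at most $e^{L/4}F'(x_*)\le Ce^{-L/4}$ on $[D,2D]$. This is hypothesis 3.

**(b)** Put $a=0$, $F=S$, $Q=P$ and $K=L$. We have $P(x)\sim cx^\gamma$ to the right of $0$, so hypotheses 1 and 2 hold with $m\asymp D^\gamma$. Since $Q$ is constant to the left of $0$, the preceding paragraph gives hypothesis 3.

**(c)** Put $a=0$, $F=S$, $Q=\sigma\circ T$ and $K=\sqrt L$. Apply Lemma 3(a) along a bounded chain of discs covering $[D/4,4D]$. This gives hypothesis 1 with $m\asymp e^{T(D)}/|T(D)|$, and $m\ge e^{-\delta K}$ if $c'$ is small.

For $u\le1/2$ we have $(\sigma\circ\Phi^{-1})'(u)\le C/u$. Hence $|F-Q|\le C\epsilon D^{-\gamma}\le e^{-L/2}$ on $[D/4,4D]$, which is hypothesis 2.

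Finally, $S(0)\le\sigma(\Phi^{-1}(\epsilon))\le e^{-K}$, and the logarithm of unit $j$ is $1/s_j$-Lipschitz. The units with $s_j\ge12D/K$ therefore have total value at most $e^{K/6}S(0)\le e^{-5K/6}$ at $2D$. This gives hypothesis 3. ∎

## D. Lemmas: Synthesis by Logistic Densities

Let $f_s(x)=s^{-1}\sigma'(x/s)$. The first lemma is a local form of the classical Stieltjes inversion formula.

**Lemma 5** (Local deconvolution). *Let $J$ be a compact interval with $|J|>4s$. Let $v$ be holomorphic near the rectangle $J+i[-\pi s,\pi s]$ and real on $J$. Suppose that $|v|\le\eta$ on the parts of the rectangle within $2s$ of its vertical sides. Define the real function*

$$
A_sv(\mu)=\frac1{2\pi s}\int_{-\pi s}^{\pi s}v(\mu+it)\,dt.
$$

*Then, for all real $x$,*
$$\big|(\mathbf 1_JA_sv)*f_s(x)-(\mathbf 1_Jv)(x)\big|\le C\eta\,e^{-\operatorname{dist}(x,J)/s}.$$

*Proof.* Move each end of $J$ inward by at most $2s$, so that both ends are at distance at least $s$ from $x$. This changes both terms by an admissible amount.

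Let $V'=v$ and $\kappa(\zeta)=\big(4s\sinh^2\frac{\zeta-x}{2s}\big)^{-1}$. Integrate $V\kappa/(2\pi is)$ around the rectangle. The residue theorem gives $(\mathbf 1_Jv)(x)$. Since $\kappa(\mu\pm\pi is)=-f_s(x-\mu)$, the horizontal sides contribute $(\mathbf 1_JA_sv)*f_s(x)$.

The function $\kappa$ has a $2\pi is$-periodic primitive, so it integrates to zero over each vertical side. There we may replace $V$ by its difference from its midpoint value, which is at most $\pi s\eta$ in modulus. On these sides $|\kappa|\le Cs^{-1}e^{-\operatorname{dist}(x,J)/s}$, and the bound follows. ∎

**Lemma 6** (Moment matching). *Let $\nu$ be a finite signed measure on a compact interval $J$ with $|J|\ge s$, and let $N\ge1$ be an integer. There is a measure $\nu'$ on $J$ with at most $CN|J|/s$ atoms, nonnegative if $\nu$ is, such that*

$$
|(\nu-\nu')*f_s(x)|\le C\,2^{-N}\,|\nu|(J)\,s^{-1}e^{-\operatorname{dist}(x,J)/s}.
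$$

*Proof.* Cut $J$ into $\lceil|J|/s\rceil$ equal intervals. On each, Carathéodory's theorem replaces the positive and the negative part of $\nu$ by at most $N$ atoms each, preserving all moments of degree below $N$. The function $\mu\mapsto f_s(x-\mu)$ is holomorphic on the disc of radius $2s$ about the midpoint, and is bounded there by $Cs^{-1}e^{-\operatorname{dist}(x,J)/s}$. Its Taylor polynomial of degree $N-1$ integrates to zero against $\nu-\nu'$. Cauchy's estimates bound the remainder. ∎

## E. Proof of the Upper Bound

*Proof (Proposition 3).* Rescale so that $[a,b]=[0,1]$. Call the case of a normal base and no interior zero the *fast case*. We choose a small constant $h$, then a large constant $A_1$, then a larger constant $A_2$, and finally take $L$ large. Put

$$
\Lambda=A_1L,\qquad K=\begin{cases}A_2\sqrt L&\text{in the fast case,}\\A_2L&\text{otherwise.}\end{cases}
$$

We will use $O(KL^2)$ units. An error is *negligible* if it is at most $e^{CL-c\Lambda}$, with $c,C$ independent of $A_1$ and $A_2$. The choice of $A_1$ makes all such errors smaller than $\tau:=e^{-3L}$.

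**Step 1: a geometric mesh.** In each component $(e,e')$ of $U$, set $x_i=e+(e'-e)\sigma(ih)$ and

$$
I_i=[x_i,x_{i+1}],\qquad l_i=|I_i|,\qquad J_i=I_{i-1}\cup I_i\cup I_{i+1},\qquad g_i=g(x_i).
$$

Then $l_i\asymp h\,d(x_i)$ and $e^{-h}\le l_{i+1}/l_i\le e^h$. We keep the indices $|i|\le N_0=\lceil4L/h\rceil$ in each component, and sums run over all components. There are $O(L)$ indices, and all $g_i$ and $l_i$ lie in $[e^{-CL},e^{CL}]$. The **bulk** $\mathcal B$ is the union of the $I_i$ with $|i|\le N_0-4$. Its complement has target probability $O(e^{-4L})$.

Let $b_i=l_i/\sqrt\Lambda$ and $s_i=l_i/K$, so that $s_i\le hb_i$. Define the entire functions

$$
\chi_i(z)=\Phi\Big(\frac{z-x_i}{b_i}\Big)-\Phi\Big(\frac{z-x_{i+1}}{b_i}\Big).
$$

Each is the convolution of $\mathbf 1_{I_i}$ with a Gaussian. Hence, for real $\mu$ and $|t|\le b_i$,

$$
|\chi_i(\mu+it)|\le2\chi_i(\mu)\le2\exp\big(-\operatorname{dist}(\mu,I_i)^2/2b_i^2\big). \tag{5}
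$$

**Step 2: a positive first approximation.** Let
$$q^0=\sum_jg_j\,(\mathbf 1_{J_j}\chi_j)*f_{s_j}.$$
Fix $i$ with $|i|\le N_0-3$. Call $j$ *near* if it belongs to the same component and $|j-i|\le3$, and *far* otherwise. Let $q_i^0$ be $q^0$ with the indicators removed from the near terms. By (5), $q_i^0-q^0$ is negligible on the real line. Let $X_i=\sum_{j\text{ near}}\chi_j$.

Both $q_i^0$ and $X_i$ are holomorphic near the rectangle $R_i=J_i+i[-\pi s_i,\pi s_i]$. We claim that

$$
X_i=1+O(h),\qquad g-q_i^0=O(h)\,g_i\qquad\text{on }R_i. \tag{6}
$$

For near $j$, replacing $b_j$ by $b_i$ changes $\chi_j$ by $O(h)$, because $\zeta\Phi'(\zeta)$ is bounded on horizontal strips. After this replacement, $X_i$ telescopes to $1+o(1)$. This proves the first estimate.

For near $j$ we also have $|\chi_j'|\le C/b_j$ on the strip containing $R_i$. So $\chi_j*f_{s_j}=\chi_j+O(h)$ there. Lemma 3(b) and the Schwarz lemma show that the near $g_j$, and $g$ on $R_i$, all equal $(1+O(h))g_i$. The near terms of $q_i^0$ thus sum to $g+O(h)g_i$.

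For far $j$ we have $\operatorname{dist}(J_i,J_j)\ge\frac12\max(l_i,l_j)$. Put $u=\operatorname{dist}(J_i,J_j)/l_j\ge\frac12$. The $j$th term is at most $Cg_je^{-Ku}$ on $R_i$. Furthermore,

$$
g_j/g_i\le u\,e^{K/4}. \tag{7}
$$

Outside the fast case, this follows from $g_j/g_i\le e^{CL}$. In the fast case, let $e_j=\min(x_j,1-x_j)\ge l_j$. Lemma 3(a) and the absence of interior zeros give $e^{-C\sqrt L}\le g_je_j\le C$ for all indices. Also $e_i/e_j\le1+|x_i-x_j|/l_j\le Cu$. This proves (7).

The far terms therefore sum to at most $CLe^{-K/4}g_i=o(g_i)$, and (6) follows.

**Step 3: a correction that preserves positivity.** Let $r_i=(g-q_i^0)/X_i$ for $|i|\le N_0-3$, and let $r_i=0$ for the remaining indices. Define

$$
\nu_i=\mathbf 1_{J_i}\big(g_i\chi_i+A_{s_i}(\chi_ir_i)\big),\qquad q=\sum_i\nu_i*f_{s_i}.
$$

By (5) and (6), $|A_{s_i}(\chi_ir_i)|\le Ch\,g_i\chi_i$ on $J_i$. For small $h$ this gives

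$$
0\le\nu_i\le2g_i\chi_i. \tag{8}
$$

By (5), $\chi_ir_i$ is negligible near the vertical sides of $R_i$. Lemma 5 shows that $q=q^0+\sum_i\mathbf 1_{J_i}\chi_ir_i$ up to a negligible error. At a point $x\in\mathcal B$, every $r_i(x)$ in this sum equals
$$\frac{g(x)-q^0(x)}{\sum_j\mathbf 1_{J_j}(x)\chi_j(x)}$$
up to a negligible error. Hence $q-g$ is negligible on $\mathcal B$.

**Step 4: the mass outside the bulk.** We claim that each component $V$ of $\mathbb R\setminus\mathcal B$ satisfies

$$
\int_Vq\le\int_Vg+\tau. \tag{9}
$$

Suppose first that we are in the fast case and $V$ is bounded. Then $|V|\le Ce^{-4L}$, and $V$ stays away from $0$ and $1$. On $V$, the $j$th term of $q$ is at most $2g_je^{-\operatorname{dist}(V,J_j)/s_j}$. This is bounded, since $g_j\le C$ away from $0$ and $1$, and $g_j\le C/l_j$ near them. So $q\le CL$ on $V$, and (9) holds.

In all other cases $\int_Vg\ge e^{-K/4}$, by Lemma 3 and the choice of $A_2$. Consider the last seven indices at each end of the mesh that adjoins $V$. By (8), each contributes mass at most $2g_il_i$. By Lemma 3(b), $g\ge g_i/2$ on a subinterval of $V$ of length at least $cl_i/h$. These indices therefore contribute at most $Ch\int_Vg$. Every other index has $\operatorname{dist}(V,J_j)\ge l_j/2$, and together they put mass at most $Ce^{-K/2}$ in $V$. This proves (9).

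**Step 5: the finite layer.** Apply Lemma 6 to each $\nu_i$ with $N=\lceil\Lambda\rceil$. This gives $O(L\cdot K\cdot\Lambda)=O(KL^2)$ units of positive weight, with negligible error in $L^1$.

For each of the finitely many components $V$, add one unit centered inside $V$ with weight $\int_V(g-q)$, if this is positive. Choose its scale so small that at most $\tau$ of its mass leaves $V$. Add also the unit $\tau\sigma(x)$. By (9), the total weight is $1+O(\tau)$. Normalize it to one. The resulting $S$ has the form (1), and

$$
\sup_{\mathcal B}|S-\sigma\circ T|+\int_{\mathcal B}|S'-g|\le C\tau.
$$

For both bases, $H=\Psi\circ\sigma^{-1}$ has bounded first and second derivatives on $(0,1)$. Since $\hat p=H'(S)S'$ and $p=H'(\sigma\circ T)\,g$,

$$
\mathrm{TV}\le\int_{\mathcal B}|p-\hat p|+\int_{\mathcal B^c}p\le C\tau.
$$

The last unit ensures that $S$, $1-S$ and $S'$ are all at least $c\tau$ on $[0,1]$. Hence $\hat p\ge e^{-CL^2}$ there. The density $p$ is bounded, and $t\log t\le(t-1)(1+\log t)$ for $t\ge1$. Therefore $\mathrm{KL}(p\|\hat p)\le CL^2\,\mathrm{TV}\le\epsilon$. ∎

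## F. Proofs for the Alternative Architectures

*Proof (Proposition 4).* Use the mesh and the widths $b_i$ of Appendix E, now with $s_i=l_i/100$. Take the telescoping windows

$$
\tilde\chi_i(z)=\Phi\Big(\frac{z-x_i}{b_i}\Big)-\Phi\Big(\frac{z-x_{i+1}}{b_{i+1}}\Big).
$$

We have $|\Phi(u+it)|\le e^{t^2/2}\Phi(u)$, and likewise for $1-\Phi$. So $|\tilde\chi_i|\le2e^\Lambda$ on $R_i$, and $|\tilde\chi_i|\le2e^{-\Lambda/4}$ within $2s_i$ of its vertical sides.

Apply Lemma 5 to $p\tilde\chi_i$, and then Lemma 6 with $N=\lceil3\Lambda\rceil$. Summing over $i$ gives a signed combination $q$ of $O(L^2)$ logistic densities with

$$
|q(x)-p(x)X(x)|\le\tau\sigma'(x)\quad(x\in\mathbb R),\qquad X=\sum_i\mathbf 1_{J_i}\tilde\chi_i.
$$

The sum $X$ telescopes. Up to negligible errors, it lies in $[0,1]$ everywhere and equals $1$ on $\mathcal B$. Thus $q+2\tau\sigma'$ is strictly positive and within $C\tau$ of $p$ in $L^1$. Normalize it and integrate to obtain $S$. ∎

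*Proof (Proposition 5).* Let $N=2^k$. Since $\sigma(u)=(1-e^{-u})/(1-e^{-2u})$, Euler's telescoping product gives

$$
\phi(x):=\prod_{j=-k}^{k-1}\sigma(2^jx)=\frac{1-e^{-x/N}}{1-e^{-Nx}}.
$$

Hence $N\phi(x)=x+O(1/N)$ in $C^1[N^{-1/2},1]$. Consider

$$
y(x)=\sum_{j=-k}^{k-1}\Big[\log\sigma(2^jx)-\log\sigma\big(2^j(1-x)\big)\Big].
$$

Then
$$\sigma(y(x))=\frac{\phi(x)}{\phi(x)+\phi(1-x)}=x+O(1/N)\quad\text{in }C^1[N^{-1/2},1-N^{-1/2}].$$
Any increasing transformer close enough to $y$ in $C^1[0,1]$ therefore has $\mathrm{TV}=O(N^{-1/2})$. This is at most $\epsilon$ for some $k=O(L)$.

It remains to approximate $y$ by a DDSF of width $4k+2$. The first layer uses the sigmoids $\sigma(2^jx)$ and $\sigma(2^j(x-1))$. It also uses two sigmoids whose biases make them arbitrarily close to $0$ and to $1$ in $C^1[0,1]$. Rows of $W$ can then approximate

$$
\lambda\,\sigma(2^jx)\qquad\text{and}\qquad1-\lambda\,\sigma\big(2^j(1-x)\big)
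$$

for any $\lambda\in(0,1)$. As $\lambda\to0$, their logits are
$$\log\lambda+\log\sigma(2^jx)+o(1)\qquad\text{and}\qquad-\log\lambda-\log\sigma\big(2^j(1-x)\big)+o(1)$$
in $C^1[0,1]$. A second layer with a single unit computes a positive linear combination, and the sum of these $4k$ logits is $y+o(1)$. Unused connections receive sufficiently small positive weights. ∎
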